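# Distributionally Robust Optimization under a Covariance Floor with Application to Polyhedral Supports

Claude

*Autonomous unpublished manuscript*

The moment model of Delage and Ye bounds second moments from above only, because a lower bound, or *floor*, makes it intractable. We ask by what factor $\Gamma$ a floor must be lowered to restore tractability. We seek a decision that is safe for the stated floor and as good as the best decision for the lowered floor, or else the conclusion that no distribution fits the data. The support, the mean constraint and the upper bound are not relaxed. Costs are convex in the decision, and piecewise concave with linear growth in the random parameters.

For bounded convex supports in $\mathbb R^m$ given by a separation oracle, the least $\Gamma$ attainable with polynomially many queries is of order $m/\ln m$. When the support and each cost piece are described by $N\ge m$ linear inequalities, a randomized method attains $\Gamma=O(\sqrt{m\ln(2N/m)})$ with polynomially many calls to exact convex solvers. The method rests on an inequality for polyhedral cones, which shows that every doubly nonnegative matrix of order $N$ lies within a factor $17\sqrt N$ of a completely positive matrix in the semidefinite order. The order $\sqrt N$ in this matrix theorem is optimal.

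*Subject classifications:* Programming: stochastic, quadratic. Mathematics: matrices.
*Area of review:* Optimization.

## 1. Introduction

Historical data indicate how small a covariance matrix can be as well as how large. The confidence region of Delage and Ye (2010) accordingly has two sides, but only the upper side enters their optimization model. Their Remark 1 writes down the missing constraint and sets it aside as computationally difficult.¹ Their Example 1 recalls that, on a restricted support, even finding a distribution with prescribed moments is NP-hard. This leaves a quantitative question: how much of the floor can one afford to keep?

After an affine change of variables, the nominal mean is $\mu_0=0$ and the nominal covariance is $\Sigma_0=I$. Consider the distributional set

$$
\mathcal D(\gamma_3)=\left\{F\ \middle|\ \mathbb P(\xi\in\mathcal S)=1,\quad \|\mathbb E[\xi]\|^2\le\gamma_1,\quad \gamma_3I\preceq\mathbb E[\xi\xi^{\mathsf T}]\preceq\gamma_2I\right\}
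$$

and the distributionally robust stochastic program

$$
\text{(DRSP)}\qquad \Psi^*(\gamma_3)=\inf_{x\in\mathcal X}\Psi(x;\gamma_3),\qquad \Psi(x;\gamma_3)=\sup_{F\in\mathcal D(\gamma_3)}\mathbb E_F[h(x,\xi)],
$$

where $\sup\emptyset=-\infty$. The set $\mathcal D(0)$ is the set $\mathcal D_1$ of Delage and Ye. We use quantitative versions of their assumptions, with a known bound $R\ge1$.

ASSUMPTION 1. *The set $\mathcal X\subset\mathbb R^n$ is compact and convex and has a separation oracle. It contains a ball of radius $1/R$, and its points have norm at most $R$.*

ASSUMPTION 2. *The cost is $h=\max_{k\le K}h_k$. Each $h_k(x,\cdot)$ is continuous and concave on a closed convex set $\mathcal S_k\subseteq\mathcal S$ and equals $-\infty$ elsewhere, with $\mathcal S_1=\mathcal S$. Each $\mathcal S_k$ has a point of norm at most $R$. On $\mathcal X\times\mathcal S_k$, the function $h_k$ is convex in $x$, its values and subgradients in $x$ are available, and $|h_k(x,\xi)|\le R(1+\|\xi\|)$.*

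ASSUMPTION 3. *The support $\mathcal S\subseteq\mathbb R^m$, $m\ge2$, is closed and convex and contains the ball of radius $1/R$ around the origin. Also, $0\le\gamma_1\le R$ and $1/R\le\gamma_3\le\gamma_2\le R$.*

DEFINITION 1. Let $\Gamma\ge1$ and $\epsilon\in(0,1)$. A *$\Gamma$-solution* is either a correct declaration that $\mathcal D(\gamma_3)$ is empty, or a pair $(x,\psi)\in\mathcal X\times\mathbb R$ such that

$$
\Psi(x;\gamma_3)\le\psi\le\Psi^*(\gamma_3/\Gamma)+\epsilon .
$$

The second outcome implies that $\mathcal D(\gamma_3/\Gamma)$ is non-empty.

We call a method *efficient* if it succeeds with probability $1-\delta$ in a number of steps polynomial in the dimensions of the data and in $\ln(R/(\epsilon\delta))$. A step is a real arithmetic operation, a Gaussian draw, an eigenvalue decomposition or an oracle query. In Section 5, solving a linear, convex quadratic or semidefinite program of polynomial size also counts as a step. We do not track bit sizes.

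Section 2 reviews earlier work. Section 3 shows that the threshold for bounded supports given by an oracle is $\Gamma=\Theta(m/\ln m)$. Section 4 proves our main structural result, a two-sided approximation theorem for second moments on polyhedral cones. Section 5 uses it to go below the oracle threshold for polyhedral data.

## 2. Background

Bertsimas and Popescu (2005) showed that moment problems with a prescribed mean and covariance are NP-hard on the nonnegative orthant. The second moment matrix of a nonnegative random vector is *completely positive*, meaning that it is a sum of matrices $yy^{\mathsf T}$ with $y\ge0$. Membership in this cone is NP-hard to decide (Dickinson and Gijben 2014).

The usual substitute is the cone of *doubly nonnegative* matrices, which are positive semidefinite and entrywise nonnegative (see Natarajan et al. 2011). The two cones agree only up to order four (Maxfield and Minc 1962). Comparisons by volume are available (see Štrekelj and Zalar 2025). A floor and a ceiling call for a comparison in the order $\preceq$, and we know of no published bound of that kind.

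In the dual problem, a floor makes the quadratic multiplier indefinite. For quadratic maximization over an intersection of $N$ centered slabs or ellipsoids, Nemirovski et al. (1999) obtain a factor $O(\ln N)$. Their argument needs central symmetry, which the orthant lacks. For a general convex body given by an oracle, Brieden et al. (2001) show that the best factor for the squared radius is of order $m/\ln m$.

Section 3 carries their random directions and hidden vertices over to the moment problem. It also uses linearization of a concave term on a grid, as in Vavasis (1992), and the ellipsoid method with approximate separation, as in Carr and Vempala (2002). Section 4 borrows a projection argument from discrepancy theory (Gluskin 1989, Rothvoss 2017). One of its steps tries the rows of the data as candidate solutions, a device that also appears in the work of Hopkins and Tiegel (2026) on $2\to q$ norms.

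## 3. Robust Stochastic Programming with a Covariance Floor

### 3.1. The Dual Problem with Approximate Separation

For $\omega=(x,r,q,Q,L)$ with $x\in\mathcal X$ and $Q,L\succeq0$, define

$$
J(\omega)=r+\sqrt{\gamma_1}\,\|q\|+\gamma_2\operatorname{tr}Q-\gamma_3\operatorname{tr}L,\qquad
f_k(\xi)=r+q^{\mathsf T}\xi+\xi^{\mathsf T}Q\xi-h_k(x,\xi).
$$

The matrix $L$ prices the floor, and the dual constraints are $f_k(\xi)\ge\xi^{\mathsf T}L\xi$ on $\mathcal S_k$. We write $A\bullet B$ for the Frobenius inner product.

DEFINITION 2. Given $\omega$ and $\eta\in(0,1)$, a *$\Lambda$-test* either returns $k$ and $\xi\in\mathcal S_k$ with $f_k(\xi)<\Lambda\,\xi^{\mathsf T}L\xi$, or accepts $\omega$. It may accept only if

$$
f_k(\xi)+\eta(1+\|\xi\|^2)\ge\xi^{\mathsf T}L\xi\qquad\text{for all }k\text{ and all }\xi\in\mathcal S_k. \tag{1}
$$

PROPOSITION 1. *Under Assumptions 1–3, a $2\Lambda$-solution can be found with polynomially many steps and calls to a $\Lambda$-test, for $\Lambda\ge1$. In these calls, $\|\omega\|$ and $1/\eta$ are bounded by a polynomial in $n,m,R,\Lambda$ and $1/\epsilon$.*

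Proof: Put $H=R(1+\sqrt{m\gamma_2})$, so that $|\mathbb E_F[h]|\le H$ on $\mathcal D(0)$. Let

$$
\gamma'=\frac{\gamma_3}{2\Lambda},\qquad \epsilon'=\frac\epsilon4,\qquad \psi^\circ=\max\{\Psi^*(\gamma')+\epsilon',\,-H-1\}.
$$

Let $\mathcal T$ be the convex set of those $\omega$ for which $f_k(\xi)\ge\Lambda\,\xi^{\mathsf T}L\xi$ on $\mathcal S_k$ for every $k$. We first find a point $\omega^\circ\in\mathcal T$ of polynomially bounded norm with $J(\omega^\circ)\le\psi^\circ$.

Choose $x^\circ$ with $\Psi(x^\circ;\gamma')\le\psi^\circ$, and let $\beta=(2H+1)/\gamma'$. For each $F\in\mathcal D(0)$ there is an $L'\succeq0$ with $\operatorname{tr}L'\le\beta$ and

$$
\mathbb E_F[h(x^\circ,\xi)]+L'\bullet\big(\mathbb E_F[\xi\xi^{\mathsf T}]-2\gamma'I\big)\le\psi^\circ. \tag{2}
$$

Indeed, if $F\in\mathcal D(\gamma')$, take $L'=0$. Otherwise take $L'=\beta ee^{\mathsf T}$ for a unit vector $e$ with $\mathbb E_F[(e^{\mathsf T}\xi)^2]<\gamma'$. The left side of (2) is affine in each of $F$ and $L'$, and $L'$ ranges over a compact convex set. By the minimax theorem, a single $L'$ satisfies (2) for all $F$.

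Let $\phi(\xi)=h(x^\circ,\xi)+\xi^{\mathsf T}L'\xi$. Let $V(u,U)$ be the supremum of $\mathbb E[\phi]$ over distributions on $\mathcal S$ with $\|\mathbb E[\xi]-u\|^2\le\gamma_1$ and $\mathbb E[\xi\xi^{\mathsf T}]\preceq\gamma_2I+U$. This function is concave and never $+\infty$. It is finite near $(0,0)$, where the point mass at $u$ is feasible. It therefore has a supergradient $(q,Q)$ at $(0,0)$, and monotonicity in $U$ gives $Q\succeq0$.

The point mass at $\xi\in\mathcal S$ is feasible for $(u,U)=(\xi-y,\ \xi\xi^{\mathsf T}-\gamma_2I)$ whenever $\|y\|^2\le\gamma_1$. The supergradient inequality, optimized over $y$, gives

$$
\phi(\xi)\le r+q^{\mathsf T}\xi+\xi^{\mathsf T}Q\xi\quad\text{on }\mathcal S,\qquad\text{where}\quad r+\sqrt{\gamma_1}\|q\|+\gamma_2\operatorname{tr}Q=V(0,0).
$$

Thus $\omega^\circ=(x^\circ,r,q,Q,L'/\Lambda)$ lies in $\mathcal T$, and (2) gives $J(\omega^\circ)=V(0,0)-2\gamma'\operatorname{tr}L'\le\psi^\circ$. Taking $\xi=0$ shows that $r\ge-R$. Since $V(0,0)\le H+\beta\gamma_2$, both $r$ and $\operatorname{tr}Q$ are polynomially bounded. Taking $\xi=-q/(R\|q\|)$ then bounds $q$.

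Next, let $r_1=2R+2\Lambda+3$. The set $\mathcal T$ contains every $\omega$ with $x\in\mathcal X$ for which $|r-r_1|$, $\|q\|$, $\|Q-r_1I\|$ and $\|L-I\|$ are at most one. Shrink this region toward $\omega^\circ$. By convexity, for every $t\ge\psi^\circ+\epsilon'$, the set $\mathcal T\cap\{J\le t\}$ contains a ball of inverse polynomial radius inside a known ball of polynomial radius.

For a level $t$, run the ellipsoid method from that known ball. Cut in the usual way if the center leaves the ball or violates $x\in\mathcal X$, $Q,L\succeq0$ or $J\le t$. Otherwise call the test with $\eta=\epsilon'/(1+m\gamma_2)$. A returned pair $(k,\xi)$ exhibits a violated convex constraint of $\mathcal T$ and so yields a valid cut. By the volume argument, some center is accepted within polynomially many iterations whenever $t\ge\psi^\circ+\epsilon'$.

Now bisect on $[-H-1,H+1]$, keeping an upper endpoint at which a center was accepted and a lower endpoint below $\psi^\circ+\epsilon'$. This yields an accepted $\omega$ with $J(\omega)\le\psi^\circ+2\epsilon'$. Put $\psi=J(\omega)+\epsilon'$. Integrating (1) gives

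$$
\Psi(x;\gamma_3)\le\psi\le\psi^\circ+3\epsilon'.
$$

If $\psi<-H$, then $\mathcal D(\gamma_3)$ is empty. Otherwise $\psi^\circ>-H-1$, and hence $\psi\le\Psi^*(\gamma')+\epsilon$. □

### 3.2. Supports Described by an Oracle

For a standard Gaussian variable $g$ and $a\ge0$, integrating the density over $[a,a+1]$ gives

$$
\mathbb P(g\ge a)\ge e^{-a^2}/7. \tag{3}
$$

THEOREM 1. *Suppose that Assumptions 1–3 hold with $\mathcal S_k=\mathcal S$ for all $k$. Suppose that $\mathcal S$ has a separation oracle and lies in the ball of radius $R$, and that supergradients of $h_k$ in $\xi$ are available. Then a $\Gamma$-solution with $\Gamma=8m/\ln m$ can be found efficiently.*

Proof: Let $\kappa=\ln m/(3m)$ and $\Lambda=4/(3\kappa)$. By Proposition 1 and a union bound, it suffices to give a $\Lambda$-test with error probability at most $\delta$.

Draw $\lceil7m\ln(1/\delta)\rceil$ independent uniform unit vectors $\theta$, and put $c=L^{1/2}\theta$ for each. Let $t$ range over $0$ and the numbers $\pm2^j\sqrt{\kappa\eta/2}$, $j\ge0$, of modulus at most $R\|L\|^{1/2}$. For each $k$, $c$ and $t$, use the ellipsoid method to minimize the convex function

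$$
\varphi(\xi)=f_k(\xi)-\Lambda(2t\,c^{\mathsf T}\xi-t^2)
$$

over $\mathcal S$ to accuracy $\eta/2$. Return any point found to have $\varphi<0$, and accept if there is none. A returned point is valid because $2t\,c^{\mathsf T}\xi-t^2\le(c^{\mathsf T}\xi)^2\le\xi^{\mathsf T}L\xi$.

Suppose that (1) fails at $(k,\bar\xi)$, and put $s=\bar\xi^{\mathsf T}L\bar\xi$. Then $f_k(\bar\xi)<s-\eta$. If $s\le\eta/2$, the choice $t=0$ produces a point with $\varphi<0$.

Now let $s>\eta/2$. By (3) and Markov's inequality, a standard Gaussian vector satisfies $g_1^2\ge\ln m$ and $\sum_{i\ge2}g_i^2\le2m$ with probability at least $1/(7m)$. Hence, with probability at least $1-\delta$, one of our directions has $(c^{\mathsf T}\bar\xi)^2\ge\kappa s$. Some grid value then has $t/(c^{\mathsf T}\bar\xi)\in[1/2,1]$. For this value,

$$
\varphi(\bar\xi)\le f_k(\bar\xi)-\tfrac34\Lambda\kappa s<-\eta,
$$

so the test does not accept. □

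### 3.3. A Case where the Factor Cannot Be Reduced

THEOREM 2. *Suppose that a randomized method finds a $\Gamma$-solution with probability at least $2/3$, using at most $T\ge1$ queries to $\mathcal S$, on every instance of Theorem 1 with $\mathcal X=[-1,1]$, $h=0$, $\gamma_1=0$, $\gamma_2=\gamma_3=1$ and $R=\sqrt m$. Then $\Gamma\ge m/(2\ln(8mT))$.*

Proof: Let $\rho^2=2\ln(8mT)$ and suppose that $\Gamma<m/\rho^2$. Let $\mathcal B$ be the ball of radius $\rho$. For the support $\mathcal B$, taking traces shows that $\mathcal D(1/\Gamma)$ is empty. The only $\Gamma$-solution is therefore a declaration of emptiness.

For a uniformly random orthogonal matrix $U$, let $\mathcal S_U$ be the convex hull of $\mathcal B$ and the $2m$ points $\pm\sqrt m\,Ue_i$. The uniform distribution on these points belongs to $\mathcal D(1)$. For the support $\mathcal S_U$, a declaration of emptiness is therefore wrong.

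Let the oracle for $\mathcal B$ answer an outside query $\xi$ with the inequality $\langle\xi/\|\xi\|,\cdot\rangle\le\rho$. Let the oracle for $\mathcal S_U$ give the same answer whenever it is valid. By the standard bound on spherical caps, a fixed answer is invalid with probability at most $2me^{-\rho^2/2}$.

Fix the method's random seed and apply a union bound along its run on $\mathcal B$. The two runs differ with probability at most $1/4$. The method thus errs on $\mathcal S_U$ with probability at least $2/3-1/4>1/3$, a contradiction. □

## 4. Second Moments on a Polyhedral Cone

The obstruction in Theorem 2 is that vertices can be hidden from an oracle. An explicit list of inequalities carries more information, since the product of any two of them must have nonnegative expectation. This section measures what that information is worth.

Throughout, $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\langle v_i,v_j\rangle\ge0$ for all $i,j$. We put

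$$
\mathcal C=\{z:\langle v_i,z\rangle\ge0\text{ for all }i\},\qquad
\lambda(p,N)=7\sqrt{p\ln(240N/p)}\quad(1\le p\le N).
$$

Every $v_i$ belongs to $\mathcal C$. Also, $\lambda(p,N)\le\lambda(N,N)<17\sqrt N$.

### 4.1. A Short Shift and a Long Perturbation

The first lemma replaces a Euclidean seminorm of any rank by one linear function. It is the step that allows a ceiling to be respected in all directions at once.

LEMMA 1. *Let $A\succeq0$ and $\alpha_i=(v_i^{\mathsf T}Av_i)^{1/2}$. The shortest vector $u$ with $\langle u,v_i\rangle\ge\alpha_i$ for all $i$ exists and satisfies $\|u\|^2\le\operatorname{tr}A$.*

Proof: Discard any zero vectors $v_i$. A large multiple of $\sum_jv_j$ is feasible, since $\langle\sum_jv_j,v_i\rangle\ge\|v_i\|^2$. The optimality conditions give $u=\sum_{i\in\mathcal I}\theta_iv_i$, where $\theta_i>0$ and $\langle u,v_i\rangle=\alpha_i$ for $i\in\mathcal I$. In particular, $\alpha_i\ge\theta_i\|v_i\|^2>0$ on $\mathcal I$. With all sums taken over $\mathcal I$, define

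$$
W=\sum_i\frac{\theta_i}{\alpha_i}v_iv_i^{\mathsf T}.
$$

Fix $y$ and put $c_i=\langle y,v_i\rangle/\alpha_i$. Since $2c_ic_j\le c_i^2+c_j^2$ and the inner products are nonnegative,

$$
\|Wy\|^2=\sum_{i,j}\theta_i\theta_jc_ic_j\langle v_i,v_j\rangle
\le\sum_i\theta_ic_i^2\langle v_i,u\rangle=y^{\mathsf T}Wy.
$$

Hence $W^2\preceq W$, and so $W\preceq I$. Finally, $\|u\|^2=\sum_i\theta_i\alpha_i=A\bullet W\le\operatorname{tr}A$. □

The second lemma is a form of the projection argument of Rothvoss (2017).

LEMMA 2. *Let $w_1,\dots,w_N\in\mathbb R^j$ with $j\le N$, and let $s_j=\sqrt{2\ln(32N/j)}$. Let $y$ be the Euclidean projection of a standard Gaussian vector $g$ onto*

$$
\mathcal K=\{y:|\langle w_i,y\rangle|\le s_j\|w_i\|\text{ for all }i\}.
$$

*Then $\|y\|^2\ge j/6$ with probability at least $10^{-3}$.*

Proof: By Šidák (1967), the Gaussian measure of an intersection of centered slabs is at least the product of their measures. Thus

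$$
\mathbb P(g\in\mathcal K)\ge\Big(1-\frac{j}{32N}\Big)^N\ge e^{-j/16}.
$$

The distance $D$ from $g$ to $\mathcal K$ is 1-Lipschitz. Gaussian concentration gives $\mathbb P(D=0)\le e^{-(\mathbb ED)^2/2}$, so $\mathbb ED\le\sqrt{j/8}$. Since $\mathbb E\|g\|\ge\sqrt{2j/\pi}$, we obtain $\mathbb E\|y\|\ge0.444\sqrt j$.

Let $\pi_0$ be the probability in question. Since $\|y\|\le\|g\|$, Cauchy–Schwarz gives $\mathbb E\|y\|\le\sqrt{j/6}+\sqrt{j\pi_0}$. Hence $\pi_0\ge10^{-3}$. □

### 4.2. A Two-Sided Approximation

For a symmetric matrix $Q$, write $Q=Q_+-Q_-$ with $Q_\pm\succeq0$ and $Q_+Q_-=0$.

PROPOSITION 2. *Suppose that $Q$ has at most $p\le N$ negative eigenvalues and that $\operatorname{tr}Q_->\lambda(p,N)\operatorname{tr}Q_+$. Then some $z\in\mathcal C$ has $z^{\mathsf T}Qz<0$. Such a point is found with probability at least $10^{-3}$ using one eigenvalue decomposition and two convex quadratic programs.*

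Proof: If $v_i^{\mathsf T}Qv_i<0$ for some $i$, return $v_i$. Assume otherwise. Let $\tau=\operatorname{tr}Q_+$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $Q_-$. Monotonicity, followed by Jensen's inequality for the density $1/(2\sqrt{pt})$ on $(0,p)$, gives

$$
\sum_{j=1}^ps_j\sqrt{6/j}\le\int_0^p\sqrt{\frac{12\ln(32N/t)}{t}}\,dt
\le\sqrt{48p\,\big(\ln(32N/p)+2\big)}\le\lambda(p,N).
$$

Consequently, some $j\le p$ satisfies

$$
\sigma_j>\tau s_j\sqrt{6/j}. \tag{4}
$$

Let $E$ be spanned by the first $j$ eigenvectors of $Q_-$, and let $w_i$ be the projection of $v_i$ onto $E$. Let $u$ be given by Lemma 1 for $A=Q_+$. Then

$$
\sqrt{\sigma_j}\,\|w_i\|\le(v_i^{\mathsf T}Q_-v_i)^{1/2}\le(v_i^{\mathsf T}Q_+v_i)^{1/2}\le\langle u,v_i\rangle.
$$

Apply Lemma 2 in $E$ to obtain $y\in E$ with $\|y\|^2\ge j/6$ and $|\langle v_i,y\rangle|\le s_j\|w_i\|$ for all $i$. Both points $z_\pm=s_ju\pm\sqrt{\sigma_j}\,y$ then belong to $\mathcal C$.

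We have $u^{\mathsf T}Qu\le\|Q_+\|\,\|u\|^2\le\tau^2$ and $y^{\mathsf T}Qy\le-\sigma_jj/6$. By (4),

$$
\tfrac12\big(z_+^{\mathsf T}Qz_++z_-^{\mathsf T}Qz_-\big)\le s_j^2\tau^2-\sigma_j^2j/6<0.
$$

One of the two points therefore has the required property. □

COROLLARY 1. *Let $G$ have $N$ rows, and let $Y\succeq0$ satisfy $GYG^{\mathsf T}\ge0$ entrywise. Let $A,B\succeq0$ with $\operatorname{rank}B\le p\le N$. If $B\bullet Y>\lambda(p,N)\,A\bullet Y$, then the same procedure finds $z$ with $Gz\ge0$ and $z^{\mathsf T}Bz>z^{\mathsf T}Az$.*

Proof: Let the $v_i$ be the rows of $GY^{1/2}$, and let $Q=Y^{1/2}(A-B)Y^{1/2}$. This matrix has at most $p$ negative eigenvalues, and $\operatorname{tr}Q_+\le A\bullet Y$. Therefore

$$
\operatorname{tr}Q_-=\operatorname{tr}Q_++B\bullet Y-A\bullet Y>\lambda(p,N)\operatorname{tr}Q_+.
$$

Apply Proposition 2 and multiply the resulting point by $Y^{1/2}$. □

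THEOREM 3. *Let $N\ge d$ and $\lambda=\lambda(d,N)$. There are finitely many $z_l\in\mathcal C$ such that*

$$
\lambda^{-1}I\preceq\sum_lz_lz_l^{\mathsf T}\preceq I. \tag{5}
$$

*Consequently, every doubly nonnegative matrix $X$ of order $N$ and rank $d\ge1$ admits a completely positive matrix $Y$ with $\lambda^{-1}X\preceq Y\preceq X$. In particular, the factor $17\sqrt N$ always suffices.*

Proof: The convex cone generated by $\{zz^{\mathsf T}:z\in\mathcal C\}$ has a compact base of matrices of trace one, so it is closed. Suppose that it misses the compact convex set $\{Z:\lambda^{-1}I\preceq Z\preceq I\}$. Then some $Q$ satisfies $z^{\mathsf T}Qz\ge0$ on $\mathcal C$ and $Q\bullet Z<0$ on that set.

Choose $Z$ equal to $\lambda^{-1}I$ on the range of $Q_-$ and to $I$ on its orthogonal complement. This gives $\operatorname{tr}Q_->\lambda\operatorname{tr}Q_+$, contradicting Proposition 2.

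For the second statement, write $X=VV^{\mathsf T}$, where $V$ has rows $v_i\in\mathbb R^d$. Take $Y=\sum_l(Vz_l)(Vz_l)^{\mathsf T}$. □

### 4.3. Tightness of the Approximation

PROPOSITION 3. *There is a constant $c>0$ with the following properties.*

*(a) For every large $N$, some doubly nonnegative matrix of order $N$ requires a factor of at least $c\sqrt N$ in Theorem 3.*

*(b) For every large $d$ and $d^2\le N\le e^{d-1}$, some doubly nonnegative matrix of order $N$ and rank $d$ requires a factor of at least $c\sqrt{d\ln N}$.*

Proof: Suppose that the rows $v_i$ of $V$ span $\mathbb R^d$, and let $X=VV^{\mathsf T}$. If $\lambda^{-1}X\preceq\sum_ly_ly_l^{\mathsf T}\preceq X$ with $y_l\ge0$, then $y_l=Vz_l$ for points $z_l\in\mathcal C$ satisfying (5). Suppose also that

$$
\|Pz\|^2\le\kappa\langle e,z\rangle^2\quad\text{on }\mathcal C, \tag{6}
$$

where $P$ is an orthogonal projection and $e$ is a unit vector. Summing (6) over the $z_l$ gives $\lambda\ge(\operatorname{rank}P)/\kappa$.

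We obtain (6) from the net theorem of Blumer et al. (1989). For any distribution on $\mathbb R^d$ and $\alpha\in(0,1/2)$, a sample of at least $C(d/\alpha)\ln(1/\alpha)$ independent points meets every half-space of measure at least $\alpha$, with probability at least $3/4$. Here $C$ is universal.

(a) Identify $\mathbb R^d$ with the symmetric matrices of order $j$, so that $d=j(j+1)/2$. Let $v_i=g_ig_i^{\mathsf T}$ for independent standard Gaussian vectors $g_i\in\mathbb R^j$. Their inner products are squares.

For $\|Z\|_F=1$, the variable $W=g^{\mathsf T}Zg-\operatorname{tr}Z$ has mean zero, variance $2$ and fourth moment at most $60$. Hölder's inequality gives $\mathbb E|W|\ge2^{3/2}/\sqrt{60}$. Hence

$$
0.18\le\mathbb E[\max\{-W,0\}]\le0.1+\sqrt{2\,\mathbb P(W<-0.1)}.
$$

It follows that $\mathbb P(g^{\mathsf T}Zg<0)\ge0.003$ whenever $\operatorname{tr}Z\le0.1$.

Choose $j$ to be a sufficiently small constant multiple of $\sqrt N$. The net theorem gives a sample for which every nonzero $Z\in\mathcal C$ has $\operatorname{tr}Z>0.1\|Z\|_F$. Then $\mathcal C$ contains no line, so the $v_i$ span. Inequality (6) holds with $P=I$, $e=I_j/\sqrt j$ and $\kappa=100j$. Thus $\lambda\ge(j+1)/200$.

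(b) Let $p=d-1$ and draw standard Gaussian vectors $a_1,\dots,a_N\in\mathbb R^p$. Since $\ln N\le p$, Bernstein's inequality gives a universal $C'$ such that, with probability at least $3/4$, all their inner products are at least $-b$, where $b=C'\sqrt{p\ln N}$. Put $v_i=(\sqrt b,a_i)$. These vectors span almost surely.

By (3), each half-space $\{a:\langle a,y\rangle\le-\tfrac12\sqrt{\ln N}\,\|y\|\}$ has measure at least $N^{-1/4}/7$. Since $N\ge d^2$, the net theorem applies for large $d$. For a sample with both properties, every $(z_0,y)\in\mathcal C$ satisfies $\|y\|^2\le(4b/\ln N)z_0^2$. Thus $\lambda\ge\sqrt{p\ln N}/(4C')$. □

## 5. Application to Polyhedral Supports

### 5.1. A Consistency Test under Mean Uncertainty

Let $\mathcal S=\{\xi:G(1,\xi)\ge0\}$ contain the origin, where $G$ has $N\ge m$ rows. If a distribution on $\mathcal S$ has mean $0$ and covariance $I$, then $GG^{\mathsf T}\ge0$ entrywise. On the orthant, in the original coordinates, this condition reads $\Sigma_0+\mu_0\mu_0^{\mathsf T}\ge0$. Theorem 3 supplies an approximate converse.

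COROLLARY 2. *Suppose that $GG^{\mathsf T}\ge0$, $0<\gamma_1\le1$ and $\gamma_2=1$. Then $\mathcal D(\gamma_3)$ is non-empty for every $\gamma_3<\sqrt{\gamma_1}/\lambda(m+1,N+1)$.*

Proof: Apply Theorem 3 to the rows of $G$ together with $e_0=(1,0,\dots,0)$. The new inner products are nonnegative because $0\in\mathcal S$. Add a small multiple of $e_0$ to each $z_l$ and rescale. All first coordinates are then positive, and (5) holds with an arbitrarily small increase in $\lambda$.

Now $\sum_lz_lz_l^{\mathsf T}$ is the moment matrix of a measure $\nu$ on $\mathcal S$. Its mass and the norm of its first moment are at most one. Complete $\sqrt{\gamma_1}\,\nu$ to a distribution by adding an atom at the origin. □

REMARK 1. When $\gamma_1=0$, this test guarantees no floor at all, even in the plane. For $0<a<1$, consider

$$
\mathcal S=\{\xi:a|\xi_2|\le a^3+\xi_1,\ \ |\xi_2|\le1+a\xi_1\}.
$$

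The rows $(a^3,1,\pm a)$ and $(1,a,\pm1)$ have nonnegative inner products. However, mean zero forces $\mathbb E|\xi_2|\le a^2$, and the second constraint gives $\xi_2^2\le2|\xi_2|+a^2\xi_1^2$. Hence $\mathbb E[\xi_1^2]\le1$ implies $\mathbb E[\xi_2^2]\le3a^2$.

### 5.2. The Robust Program with Polyhedral Data

To keep the mean constraint and the cost intact, we replace the single test by a family of semidefinite programs indexed by a scale.

ASSUMPTION 4. *Each piece is given as*

$$
h_k(x,\xi)=\max_y\{c_k(x)^{\mathsf T}(1,\xi,y):(\xi,y)\in\mathcal P_k\},
$$

*where $c_k$ is affine and $\mathcal P_k$ is a polyhedron with projection $\mathcal S_k$. Each $\mathcal P_k$ is described by at most $N$ inequalities, where $N\ge m$.*

The auxiliary variables $y$ may be absent, and the polyhedra may be unbounded.

THEOREM 4. *Under Assumptions 1–4, including the case $\gamma_1=0$, a $\Gamma$-solution can be found efficiently with*

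$$
\Gamma=3\lambda(m,N+1)=21\sqrt{m\ln\big(240(N+1)/m\big)}.
$$

Proof: Put $\lambda=\lambda(m,N+1)$. By Proposition 1, it suffices to construct a $\tfrac32\lambda$-test. Treat each $k$ separately, write $w=(\xi,y)$, and define

$$
g(w)=r+q^{\mathsf T}\xi+\xi^{\mathsf T}Q\xi-c_k(x)^{\mathsf T}(1,w)+\eta(1+\|\xi\|^2).
$$

On $\mathcal P_k$ we have $g(w)\ge f_k(\xi)+\eta(1+\|\xi\|^2)$. Call $w$ *tight* if equality holds. Every $\xi\in\mathcal S_k$ has a tight extension.

The convex quadratic $g$ is bounded below on $\mathcal P_k$, so it has a minimizer $w^*=(\xi^*,y^*)$. If $f_k(\xi^*)<0$, return $\xi^*$. Otherwise $g(w^*)\ge\eta(1+\|\xi^*\|^2)$. Comparison with a point of $\mathcal S_k$ of norm at most $R$ then shows that $\|\xi^*\|$ is polynomially bounded.

Write $g=\ell+\sigma$, where

$$
\sigma(w)=(\xi-\xi^*)^{\mathsf T}(Q+\eta I)(\xi-\xi^*)
$$

and $\ell$ is the affine function tangent to $g$ at $w^*$. By optimality, $\ell\ge g(w^*)\ge\eta$ on $\mathcal P_k$. In particular, $g\ge\eta(1+\|\xi-\xi^*\|^2)$ there.

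At tight points, $\ell$ equals an affine function of $\xi$ minus $h_k(x,\xi)$. Assumption 2 thus gives $\ell\le R_1(1+\|\xi-\xi^*\|)$ for a known, polynomially bounded $R_1$. Consider the scales $t=\eta,2\eta,4\eta,\dots$, ending at the first scale $T\ge2R_1^2/\eta$. Then $\ell^2\le Tg$ at tight points. Define

$$
g_t=\sigma+\frac t2+\frac{\ell^2}{2t}.
$$

Each $g_t$ is a sum of squares of affine functions, and $g_t\ge g$ everywhere. We claim that

$$
\min_tg_t(w)\le\tfrac32\,g(w)\qquad\text{at every tight point }w. \tag{7}
$$

If $\ell(w)\le T$, choose a scale within a factor two of $\ell(w)$, which gives $g_t\le\sigma+\tfrac54\ell$. If $\ell(w)>T$, then $g_T\le\sigma+\ell/2+g/2$. Both cases give (7).

Let $A_t,B\succeq0$ represent $g_t(w)$ and $\xi^{\mathsf T}L\xi$ as quadratic forms in $(1,w)$. Note that $\operatorname{rank}B\le m$. Let $G$ consist of the homogenized inequalities of $\mathcal P_k$ and the row $(1,0,\dots,0)$, padded with zero rows so that it has $N+1$ rows. For each scale, solve

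$$
\text{maximize}\quad\big(B-\tfrac23A_t\big)\bullet Y\qquad\text{subject to}\quad Y\succeq0,\quad GYG^{\mathsf T}\ge0,\quad\operatorname{tr}Y\le1.
$$

Suppose that all optimal values are zero. Taking $Y$ of rank one shows that $\xi^{\mathsf T}L\xi\le\tfrac23g_t(w)$ for all $w\in\mathcal P_k$ and all scales. By (7), inequality (1) holds for this $k$. We accept if this happens for every $k$.

Otherwise, some feasible $Y$ satisfies $(\tfrac32\lambda B)\bullet Y>\lambda A_t\bullet Y$. Repeating the procedure of Corollary 1 $O(\ln(2/\delta))$ times finds, with probability at least $1-\delta$, a point $z$ with

$$
Gz\ge0,\qquad z^{\mathsf T}A_tz<\tfrac32\lambda\,z^{\mathsf T}Bz.
$$

Adding a small multiple of $(1,w^*)$ preserves these inequalities and makes the first coordinate positive. After rescaling, $z=(1,w)$ with $w\in\mathcal P_k$. Then

$$
f_k(\xi)\le g(w)\le g_t(w)<\tfrac32\lambda\,\xi^{\mathsf T}L\xi,
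$$

and we return $(k,\xi)$. □

### 5.3. Practical Examples

EXAMPLE 1. **Lower bounds on the probability of a deviation.**

Let $\mathcal S$ be a polytope and let $\mathcal A\subset\mathcal S$ be a polytope containing the nominal mean. Let $p(\gamma_3)$ be the infimum of $\mathbb P(\xi\notin\mathcal A)$ over $\mathcal D(\gamma_3)$. Without a floor, this infimum is zero. Take $h_1=0$ on $\mathcal S$ and $h_2=1$ on $\mathcal A$. Unless it declares $\mathcal D(\gamma_3)$ empty, the method of Theorem 4 returns $\psi$ with

$$
p(\gamma_3/\Gamma)-\epsilon\le1-\psi\le p(\gamma_3).
$$

The work is polynomial in $\ln(1/\epsilon)$, so this remains informative for very small probabilities.

EXAMPLE 2. **Portfolio selection with limited liability.**

Consider the portfolio problem of Delage and Ye, with a piecewise linear concave utility, and require every asset return to be at least $-1$. The support is a translated orthant and the cost pieces are affine, so $N=m$. After the budget equation is eliminated, Theorem 4 gives $\Gamma\le53\sqrt m$ for any number of utility pieces.

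REMARK 2. These results have three limits. First, Theorem 2 applies to all oracle methods, whereas Proposition 3 concerns only the doubly nonnegative relaxation. We prove no lower bound against all methods for polyhedral data. Second, the constants are not optimized, so Theorem 4 improves on Theorem 1 only in large dimension. Third, when $\mathcal D(\gamma_3)$ is non-empty, mixing distributions gives $\Psi(x;\gamma_3/\Gamma)\ge\Psi(x;0)-2H/\Gamma$. The guaranteed gain in cost over dropping the floor is therefore modest. The results matter most for detecting inconsistent moment information and for quantities, like that of Example 1, which vanish without a floor.

## Notes

¹ Numbered statements of Delage and Ye refer to their draft of February 20, 2008.
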